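\documentclass{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Lx}{{\mathcal L}_\xi}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Id}{\mathrm{Id}}

\title{Optimal rates of asymptotic regularity of the VAM iteration with quasi-periodic parameters in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this paper we determine, up to constant factors, the worst-case residual over all Banach spaces of the viscosity approximation method (VAM) for $m$-accretive operators with a zero. We consider weights $a_n/((1-\alpha)(n+J))$ and errors $O(n^{-2})$, where $a_n\ge2$ and the resolvent parameters $\lambda_n$, bounded away from $0$, are trigonometric polynomials in $n$. The linear rates known for constant $a_n$, $\lambda_n$ survive exactly when both sequences are periodic or $a_{n-1}/\lambda_n$ is constant. Otherwise the optimal rate is an explicit Diophantine function of the frequencies. For one badly approximable frequency, the worst-case residual has order $n^{-2/3}$ if only $a_n$ oscillates, and $(n\ln n)^{-1/2}$ if only $\lambda_n$ does.
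\end{abstract}

\section{Introduction}

Consider an $m$-accretive operator $A$ with a zero on a real Banach space $X$, and a contraction $f:X\to X$ with constant $\alpha\in[0,1)$. Firmino and Leu\c{s}tean \cite{FL24} analysed the iteration
\begin{equation}\label{VAMe}
\mathrm{VAMe}\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^A_{\lambda_n}x_n+e_n .
\end{equation}
Without the errors $e_n$, this is the VAM iteration of Xu et al.\ \cite{XAAC}. For constant $f$, it is the Halpern-type proximal point algorithm (HPPA).

The rates of asymptotic regularity in \cite{FL24} hold in every Banach space and require $(\alpha_n)$ and $(\ln\lambda_n)$ to have finite variation. For $\alpha_n=2/((1-\alpha)(n+J))$ and two choices of $(\lambda_n)$, one of them constant, a lemma of Sabach and Shtern \cite{SS} makes the rates linear: the residual is $O(1/n)$. Related iterations are treated in \cite{CL,FL25,DL}. In uniformly convex spaces with a uniformly G\^ateaux differentiable norm, the HPPA converges without any condition on the variation \cite{AT}; see \cite{Koh} for a quantitative analysis. It is thus natural to ask how much oscillation the linear rates tolerate, and what replaces them when they fail.

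We answer both questions for $\alpha_n=a_n/((1-\alpha)(n+J))$ and $\|e_n\|=O(n^{-2})$, when $(a_n)$ and $(\lambda_n)$ are trigonometric polynomials with $a_n\ge2$ and $\inf\lambda_n>0$. Let $R_n$ be the supremum of $\|x_n-J^A_{\lambda_n}x_n\|$ over all spaces, operators and normalized data. If $a_{n-1}/\lambda_n$ is constant, then $R_n$ has order $1/n$. Otherwise we define in \eqref{defQ} a function $Q$, which depends only on the frequencies, and prove that for some constant $C$,
\[
R_n\le\frac Ck\quad\text{if }n\ge kQ(k),\qquad\qquad R_n\ge\frac1{Ck}\quad\text{if }n\le kQ(k).
\]
One operator gives the lower bound for all $n$, with constant $f$ and no errors. The main consequences are the following.
\begin{enumerate}
\item Within this class, the rates are linear if and only if $a_{n-1}/\lambda_n$ is constant or both sequences are periodic.
\item Let $\lambda_n$ be constant and $a_n=2+\varepsilon(1+\cos2\pi n\vartheta)$, with $\varepsilon>0$ and $\vartheta$ irrational. The optimal rate has growth exponent $2-1/\mu(\vartheta)$, where $\mu(\vartheta)$ is the irrationality exponent. For the oscillation $\cos n$, this is $2-1/\mu(\pi)$.
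\item Keep the weights of \cite{FL24} and let $\lambda_n=1+\varepsilon\cos2\pi n\vartheta$, with $0<\varepsilon<1$ and $\vartheta$ irrational. Then $R_n$ is not $o((n\ln n)^{-1/2})$, however small $\varepsilon$ is. For badly approximable $\vartheta$, this is its exact order.
\end{enumerate}
Our constants depend on the parameters and are not computed. The extremal space is built from $\ell^\infty$, and we claim no lower bound for Hilbert spaces.

The closest earlier lower bounds concern explicit iterations of nonexpansive mappings. Bravo and Cominetti \cite{BC} obtained tight bounds for the Krasnoselskii--Mann iteration from nested optimal transport problems realized in $\ell^\infty$. This was extended to general Mann and Halpern iterations in \cite{BCC,CC,BCL}. Sharp thresholds for vanishing resolvent parameters in Hilbert spaces appear in \cite{Sul}. To our knowledge, the arithmetic dependence described above has not been observed before.

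Our extremal operator adapts the idea of \cite{BC,BCC} to resolvents. It uses a fixed point of the Kantorovich operator, as for the bisimulation metrics of \cite{FPP}. Two-index estimates for resolvents go back to Crandall and Liggett \cite{CrL} and Kobayashi \cite{Kob}, and random walks were used for asymptotic regularity in \cite{CSV}. The new ingredient is a pair of matching barriers. Informally, the gap between two indices performs a controlled random walk, which can be almost frozen at the approximate periods of the parameters. The function $Q$ measures the time it can spend there.

\section{Preliminaries}

An operator $A\subseteq X\times X$ is \emph{accretive} if $\|y-y'+s(v-v')\|\ge\|y-y'\|$ for all $(y,v),(y',v')\in A$ and $s>0$. Its resolvents $J^A_s=(\Id+sA)^{-1}$ are then nonexpansive, and $A$ is \emph{$m$-accretive} if they are defined on all of $X$. By Kato's lemma \cite[Lemma 1.1]{Kato}, for any two such pairs there is $\phi\in X^*$ with
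\begin{equation}\label{kato}
\|\phi\|\le1,\qquad\phi(y-y')=\|y-y'\|,\qquad\phi(v-v')\ge0 .
\end{equation}
A \emph{coupling} of two finitely supported probability measures $\eta,\eta'$ is a probability measure $\pi$ with these marginals. For a pseudometric $\Delta$, the minimum of $\int\Delta\,d\pi$ over all couplings is a pseudometric in $(\eta,\eta')$. By Kantorovich--Rubinstein duality, it equals $\sup|\int\psi\,d\eta-\int\psi\,d\eta'|$, taken over the $1$-Lipschitz functions $\psi$.

The next lemma combines standard facts.

\begin{lemma}\label{extension}
Every nonempty accretive operator $A_0$ on $E=\ell^\infty(\mathcal I)$ is contained in an $m$-accretive operator on a Banach space that contains $E$ isometrically.
\end{lemma}
\begin{proof}
For $j\ge1$, extend $J^{A_0}_{1/j}$ coordinatewise, by McShane's formula, to a nonexpansive mapping $T_j:E\to E$. Then $A_j=j(\Id-T_j)$ is $m$-accretive, and $A_j(y+v/j)=v$ for $(y,v)\in A_0$. Let $X=\ell^\infty(E)/c_0(E)$, with norm $\limsup_j\|w_j\|$, and embed $E$ as the constant sequences. Put
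\[
A=\{([w_j],[A_jw_j])\mid (w_j)\text{ and }(A_jw_j)\text{ are bounded}\}.
\]
Taking upper limits shows that $A$ is accretive, and the choice $w_j=y+v/j$ shows that $A_0\subseteq A$.

Let $(u_j)$ be bounded, $s>0$ and $w_j=J_s^{A_j}u_j$. For a fixed $(y,v)\in A_0$ we have $J_s^{A_j}(y+v/j+sv)=y+v/j$, so $(w_j)$ is bounded. Then so is $A_jw_j=(u_j-w_j)/s$. Hence $[u_j]\in\mathrm{ran}(\Id+sA)$.
\end{proof}

\section{Quantitative notions and lemmas}

A \emph{trigonometric polynomial} is a real sequence $g_n=\sum_{\vartheta\in F_g}c_\vartheta e^{2\pi in\vartheta}$, $n\in\Z$, where the set of \emph{frequencies} $F_g\subseteq\R/\Z$ is finite and all $c_\vartheta\neq0$. Put $\gamma=1-\alpha$. Our standing hypothesis is:
\begin{quote}
(H)\quad $(a_n)$ and $(\lambda_n)$ are trigonometric polynomials with $a_n\ge2$ and $\inf\lambda_n>0$, $J\in\N$ satisfies $\gamma J\ge\sup a_n$, and $\alpha_n=\dfrac{a_n}{\gamma(n+J)}$.
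\end{quote}
The letters $c,C$ denote positive constants that depend only on $\alpha,J,(a_n),(\lambda_n)$ and may change from line to line. We write $\asymp$ for equality up to such constants. Let $\lambda_-,\lambda_+,\bar\lambda$ be the infimum, supremum and mean of $(\lambda_n)$, and set
\[
r_n=\frac1{\lambda_n},\qquad b_n=\frac{a_{n-1}}{\lambda_n},\qquad
\kappa_n=\alpha_{n-1}r_n=\frac{b_n}{\gamma(n+J-1)}\quad(n\ge1).
\]
The parameters are \emph{balanced} if $(b_n)$ is constant.

An instance of \eqref{VAMe} is \emph{admissible} if $X$ is a Banach space, $A$ is $m$-accretive, $f$ is an $\alpha$-contraction and, for some zero $z$ of $A$,
\[
\|x_0-z\|\le1,\qquad\|f(z)-z\|\le\gamma,\qquad\|e_n\|\le(n+J)^{-2}.
\]
Any instance with $\|e_n\|=O(n^{-2})$ becomes admissible after rescaling the norm. Let $R_n$ be the supremum of $\|x_n-J^A_{\lambda_n}x_n\|$ over all admissible instances. The \emph{optimal rate} $\Phi^*(k)$ is the least $N\ge1$ such that $R_n\le1/(k+1)$ for all $n\ge N$.

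Write $\langle s\rangle$ for the distance from $s$ to $\Z$. For integers $p\ge0$ and $k\ge1$, define
\[
\omega(p)=\max_{\vartheta\in F_\lambda}\langle p\vartheta\rangle,\qquad
\Omega(p)=\max_{\vartheta\in F_a\cup F_\lambda}\langle p\vartheta\rangle,\qquad
P_k=\{p\ge1\mid\Omega(p)\le p/k\},
\]
and, with the convention $p/0=\infty$,
\begin{equation}\label{defQ}
Q(k)=\min\Bigg\{Q\in\N,\ Q\ge1\ \Bigg|\ \sum_{p\in P_k,\ p\le Q}\frac p{\omega(p)}\ge kQ\Bigg\}.
\end{equation}
Every $p\ge k$ lies in $P_k$ and has $p/\omega(p)\ge2p$. Hence $Q(k)\le2k$.

\subsection{A lemma on trigonometric polynomials}

For a pair of integers $m\le n$ we always write
\[
q=n-m,\qquad t=t(m,n)=\sum_{j=m+1}^n\lambda_j\in[\lambda_-q,\lambda_+q].
\]
Let $r_-=\inf r_n$, $r_+=\sup r_n$ and $\tau=r_-/(8r_+)$. Define two bounded pseudometrics on $\Z$:
\[
V(m,n)=\sum_{l\ge0}\tau^l|b_{m-l}-b_{n-l}|,\qquad W(m,n)=\sum_{l\ge0}\tau^l|r_{m-l}-r_{n-l}|.
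\]

\begin{lemma}\label{trig}
For all $m\le n$:
\begin{enumerate}
\item $|r_m-r_n|+|t-\bar\lambda q|\le C\omega(q)$ and $|b_m-b_n|\le C\Omega(q)$;
\item $W(m,n)\asymp\omega(q)$ and $V(m,n)+W(m,n)\ge c\,\Omega(q)$;
\item if the parameters are not balanced, then $V(n-1,n)\ge c$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $g$ has coefficients $c_\vartheta$, then $n\mapsto g_n-g_{n-q}$ has coefficients of modulus $\asymp|c_\vartheta|\langle q\vartheta\rangle$. Moreover, $t-\bar\lambda q=\Lambda_n-\Lambda_m$ for a trigonometric polynomial $\Lambda$ with frequencies in $F_\lambda$. This gives 1 and the upper bound on $W$.

If $F_g\subseteq F$ with $F$ finite, inverting a Vandermonde matrix gives $\max|c_\vartheta|\le C_F\sum_{l<|F|}|g_{n-l}|$ for all $n$. Apply this to $\lambda_n-\lambda_{n-q}$ and $a_{n-1}-a_{n-1-q}$, and use $a_{n-1}=b_n/r_n$, to get 2. For 3, apply it to $\lambda_n\lambda_{n-1}(b_n-b_{n-1})$, which is a nonzero trigonometric polynomial.
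\end{proof}

\subsection{Lemmas on a difference operator}

The \emph{neighbours} of a pair $m<n$ are $(m-1,n-1)$, $(m-1,n)$ and $(m,n-1)$. Throughout, $\xi$ ranges over $[0,\min\{r_m,r_n\}]$ and $\sigma=r_m+r_n-2\xi$, so that $\sigma\ge|r_m-r_n|$. For a function $H$ of pairs, abbreviating $H(m,n)$ by $H$, put
\[
\Lx H=\xi\big(H(m-1,n-1)-H\big)+(r_m-\xi)\big(H(m-1,n)-H\big)+(r_n-\xi)\big(H(m,n-1)-H\big).
\]
If $H\le H'$ at the neighbours and $H=H'$ at $(m,n)$, then $\Lx H\le\Lx H'$. For any sequence $(g_n)$,
\begin{equation}\label{product}
\Lx(g_nH)=g_n\Lx H+(g_{n-1}-g_n)\big(\xi H(m-1,n-1)+(r_n-\xi)H(m,n-1)\big).
\end{equation}

\begin{lemma}\label{time}
We have $\Lx t=0$ and $\Lx(t^2)\asymp\sigma$. If $(g_n)$ is nonincreasing, then $\Lx(g_nt)\le(g_{n-1}-g_n)r_nt$.
\end{lemma}
\begin{proof}
The increments of $t$ at the three neighbours are $\lambda_m-\lambda_n$, $\lambda_m$ and $-\lambda_n$. Hence $\Lx t=r_m\lambda_m-r_n\lambda_n=0$ and
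\[
\Lx(t^2)=\xi(\lambda_m-\lambda_n)^2+(r_m-\xi)\lambda_m^2+(r_n-\xi)\lambda_n^2\asymp\sigma .
\]
For $H=t$, the last factor in \eqref{product} equals $r_nt-1+\xi\lambda_m\le r_nt$.
\end{proof}

\begin{lemma}\label{corrector}
We have $\Lx W\ge cW-C\sigma$. If the parameters are not balanced, there is a function $U$ with $0\le U\le C$ and $U(n,n)=0$ such that, for all $m<n$ and all $\xi$,
\begin{equation}\label{Uineq}
\Lx U+|b_m-b_n|\ge c\,(\sigma+\Omega(q)).
\end{equation}
\end{lemma}
\begin{proof}
For a pseudometric $\Delta$, the triangle inequality gives
\[
\Delta(m-1,n)+\Delta(m,n-1)\ge\Delta(m-1,n-1)-\Delta,
\]
as well as $\Delta(m-1,n)\ge\Delta(m-1,m)-\Delta$ and $\Delta(m,n-1)\ge\Delta(n-1,n)-\Delta$. It follows that
\begin{equation}\label{twoineq}
\Lx\Delta\ge r_-\Delta(m-1,n-1)-3r_+\Delta,\qquad
\Lx\Delta\ge\sigma\inf_j\Delta(j-1,j)-4r_+\Delta .
\end{equation}
Since $r_-V(m-1,n-1)=8r_+(V-|b_m-b_n|)$, and similarly for $W$, the first inequality yields
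\[
\Lx V\ge5r_+V-8r_+|b_m-b_n|,\qquad\Lx W\ge5r_+W-8r_+\sigma .
\]
In the unbalanced case, the second inequality and Lemma~\ref{trig} also give $\Lx V\ge c\sigma-4r_+V$. Adding the two estimates for $V$, we get $\Lx V/(4r_+)+|b_m-b_n|\ge V/8+c\sigma$. By Lemma~\ref{trig}, $U=V/(4r_+)+\varepsilon W$ satisfies \eqref{Uineq} for a small constant $\varepsilon>0$.
\end{proof}

\section{The VAMe iteration and an extremal operator}

For an admissible instance, put
\[
y_n=J^A_{\lambda_n}x_n,\qquad v_n=r_n(x_n-y_n)\in Ay_n,\qquad d(m,n)=\|y_m-y_n\|,\qquad d_n=d(n-1,n).
\]
Since $\sum\|e_n\|\le1$, induction shows that $x_n,y_n,f(x_n),f(y_n)$ lie within distance $2$ of $z$; see \cite[Lemma 4.1]{FL24}. In particular $R_n\le4$, and for $n\ge1$,
\begin{equation}\label{close}
\|x_n-y_{n-1}\|\le C/n,\qquad\|x_n-y_n\|\le d_n+C/n .
\end{equation}

Our upper bound rests on the following inequality.

\begin{proposition}\label{mainineq}
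For $2\le m<n\le2m$ and all $\xi$,
\[
\gamma\kappa_nd(m,n)\le\Lx d+\frac Cn\Big(\Omega(q)+\frac qn+d_{m-1}+d_m+d_{n-1}+d_n\Big).
\]
\end{proposition}
\begin{proof}
By \eqref{VAMe}, $v_n=r_n(y_{n-1}-y_n)+\kappa_n(f(x_{n-1})-y_{n-1})+r_ne_{n-1}$. As $\|x_{n-1}-y_n\|\le d_{n-1}+d_n+C/n$, we can write
\[
v_n=r_n(y_{n-1}-y_n)+\kappa_n(f(y_n)-y_n)+w_n,\qquad\|w_n\|\le\frac Cn\Big(d_{n-1}+d_n+\frac1n\Big).
\]
Take $\phi$ from \eqref{kato} for $(y_n,v_n)$ and $(y_m,v_m)$. The function $H(i,j)=\phi(y_j-y_i)$ is at most $d$, with equality at $(m,n)$. Therefore
\[
\phi\big(r_n(y_{n-1}-y_n)-r_m(y_{m-1}-y_m)\big)=\Lx H\le\Lx d .
\]
Furthermore,
\[
\phi\big(\kappa_n(f(y_n)-y_n)-\kappa_m(f(y_m)-y_m)\big)\le-\gamma\kappa_nd(m,n)+4|\kappa_m-\kappa_n|,
\]
and $|\kappa_m-\kappa_n|\le\frac Cn(\Omega(q)+q/n)$ by Lemma~\ref{trig}. Insert these estimates into $\phi(v_n-v_m)\ge0$.
\end{proof}

\subsection{An extremal instance}

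Let $S=\N\cup\{*\}$ and $s_0=\lambda_-/2$. For $0<s\le s_0$, consider the probability measures on $S$
\[
\eta^s_0=\delta_0,\qquad\eta_n^s=(1-sr_n)\delta_n+s(r_n-\kappa_n)\delta_{n-1}+s\kappa_n\delta_*\quad(n\ge1).
\]
Let $\mathcal M$ be the set of pseudometrics $\Delta\le1$ on $S$ with $\Delta(n,*)=1$ for all $n\in\N$. Define $\mathcal T:\mathcal M\to\mathcal M$ by $\mathcal T\Delta(m,n)=\min_\pi\int\Delta\,d\pi$ for $m,n\in\N$, where $\pi$ couples $\eta_m^{s_0}$ and $\eta_n^{s_0}$. This mapping is monotone, so its iterates at the discrete metric decrease to some $\hat d\in\mathcal M$. As the supports are finite, $\mathcal T\hat d=\hat d$.

\begin{proposition}\label{instance}
There is an admissible instance, with $f$ constant and $e_n=0$, such that
\[
\|x_n-J^A_{\lambda_n}x_n\|\ge\gamma\max\{\alpha_{n-1},\hat d(n-1,n)\}\quad\text{for all }n\ge1 .
\]
\end{proposition}
\begin{proof}
Let $\mathcal I$ be the set of $1$-Lipschitz functions $\psi$ on $(S,\hat d)$ with $\psi(0)=0$. In $E=\ell^\infty(\mathcal I)$, put $y_n=(\psi(n))_\psi$ and $u=(\psi(*))_\psi$, so that $y_0=0$ and $\|u\|=1$. Define
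\[
x_0=0,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,\qquad v_n=r_n(x_n-y_n).
\]
Then $y_n+sv_n=(\int\psi\,d\eta_n^s)_\psi$. By duality, $\|y_m-y_n\|=\hat d(m,n)$ and
\[
\|y_m-y_n+s(v_m-v_n)\|=\int\hat d\,d\pi
\]
for some coupling $\pi$ of $\eta^s_m$ and $\eta_n^s$. Since $1-\pi(m,n)\le s(r_m+r_n)\le s/s_0$, the measure
\[
\pi'=\delta_{(m,n)}+\frac{s_0}s\big(\pi-\delta_{(m,n)}\big)
\]
is nonnegative, and it couples $\eta_m^{s_0}$ and $\eta_n^{s_0}$. Thus $\int\hat d\,d\pi'\ge\hat d(m,n)$, which implies $\int\hat d\,d\pi\ge\hat d(m,n)$. This proves the accretivity inequality for $s\le s_0$, and hence for all $s>0$ by convexity.

Extend $\{(y_n,v_n)\mid n\in\N\}$ to an $m$-accretive operator $A$ by Lemma~\ref{extension}. Then $0\in A0$ and $J_{\lambda_n}^Ax_n=y_n$, so $(x_n)$ is the iteration \eqref{VAMe} with $f\equiv u$ and $e_n=0$. By duality again,
\[
\|x_n-y_n\|=\alpha_{n-1}+(1-\alpha_{n-1})\hat d(n-1,n)\ge\max\{\alpha_{n-1},\hat d(n-1,n)\}.
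\]
Multiplying the norm by $\gamma$ makes the instance admissible.
\end{proof}

For integers $N,Q\ge1$, let $\Sigma(N,Q)=\{(m,n)\mid0\le m\le n\le N,\ q\le Q\}$.

\begin{lemma}\label{comparison}
Let $D:\Sigma(N,Q)\to\R$. Assume that at every pair with $D(m,n)>0$ we have $m\ge1$, $0<q<Q$ and
\begin{equation}\label{sub}
\Lx D+|\kappa_m-\kappa_n|>5(\kappa_m+\kappa_n)D^\sharp\quad\text{for all }\xi,
\end{equation}
where $D^\sharp$ is the maximum of $|D|$ over $(m,n)$ and its neighbours. Then $D\le\hat d$ on $\Sigma(N,Q)$.
\end{lemma}
\begin{proof}
Suppose that $D-\hat d$ has a positive maximum at $(m,n)$. Then $0\le\hat d(m,n)<D(m,n)$, and at each neighbour the increment of $\hat d$ is at least that of $D$. Let $\pi$ be an optimal coupling for $\mathcal T\hat d(m,n)$, and put $\xi=\pi(m-1,n-1)/s_0$ and $\kappa=\kappa_m+\kappa_n$. The marginal conditions show that:
\begin{itemize}
\item $0\le\xi\le\min\{r_m,r_n\}$;
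\item $\pi(m-1,n)/s_0$ and $\pi(m,n-1)/s_0$ are within $\kappa$ of $r_m-\xi$ and $r_n-\xi$, respectively;
\item the pairs with exactly one entry $*$ have mass at least $s_0|\kappa_m-\kappa_n|$;
\item the pairs with at least one entry $*$ have mass at most $s_0\kappa$.
\end{itemize}
Consequently,
\[
0=\frac1{s_0}\int\big(\hat d-\hat d(m,n)\big)\,d\pi\ge\Lx D-4\kappa D^\sharp+|\kappa_m-\kappa_n|-\kappa D^\sharp,
\]
which contradicts \eqref{sub}.
\end{proof}

\section{Optimal rates of asymptotic regularity}

Hypothesis (H) remains in force. We begin with the upper bound.

\begin{theorem}\label{upper}
For all $k,n\ge1$,
\[
R_n\le C\Big(\frac1k+\frac{Q(k)}n\Big).
\]
\end{theorem}
\begin{proof}
Fix an admissible instance. The large constants $q_*,k_*,L,C_*$ are chosen in Step 3, and the unnamed constants up to \eqref{key} do not depend on them. As $R_n\le4$, we may assume that $k\ge k_*$.

\emph{Step 1: weights.} We choose an integer $Q$, a set $P\subseteq P_k\cap[q_*,Q]$ and numbers $\nu_p\ge0$ such that
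\[
\sum_{p\in P}\nu_p=Q,\qquad\nu_p\,\omega(p)\le p/k\quad(p\in P).
\]
If some frequency is irrational, take $k_*$ so large that $P_k\cap[1,q_*)=\emptyset$. Then $Q=Q(k)$ and $P=P_k\cap[1,Q]$ will do, by \eqref{defQ}. If all frequencies are rational, let $Q\ge q_*$ be a fixed common period, $P=\{Q\}$ and $\nu_Q=Q$. In both cases, by \eqref{close}, it suffices to bound $d_n$ by a constant multiple of
\[
\rho_n=\frac1k+\frac Q{n+J}.
\]

\emph{Step 2: a barrier.} Let $M=\lceil2\lambda_+/\lambda_-\rceil$ and define, for $0\le q\le MQ$,
\[
K_p=(t-\bar\lambda p)\one_{q>p},\qquad G=-t^2+\Big(\lambda_+M^2+\frac1{\lambda_+}\Big)\sum_{p\in P}\nu_pK_p .
\]
Then $|G|\le CQq$, and $G\le0$ for $q=1$. For $q=MQ$ we have $K_p\ge\lambda_+Q$ and $t\le\lambda_+MQ$, so $G\ge Q^2$.

For $0<q<MQ$, choose $\xi=\min\{r_m,r_n\}$ if $q\in P$, and $\xi=0$ otherwise. Let $p\in P$. Since $\Lx t=0$, we have $\Lx K_p=0$ unless $q\in\{p,p+1\}$. For $q=p+1$ and $q=p$, respectively,
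\[
\Lx K_p=-(r_n-\xi)\big(t(m,n-1)-\bar\lambda p\big),\qquad\Lx K_p=(r_m-\xi)K_p(m-1,n).
\]
By Lemma~\ref{trig} and the choice of $\xi$, both are at most $C\omega(p)$. With Lemma~\ref{time}, this gives
\[
\Lx G\le Cq/k-c\one_{q\notin P}.
\]
Put
\[
B=L\rho_nt+\frac G{n+J}.
\]
For large $L$ we have $B\ge\frac34L\rho_nt$, and $B\le L\rho_nt$ when $q=1$. Observe that
\[
\rho_{n-1}-\rho_n\le\frac{\rho_n}{n+J-1},\qquad\gamma\kappa_n\ge\frac{2r_n}{n+J-1}.
\]
Hence Lemma~\ref{time} and \eqref{product} give
\begin{align}
\gamma\kappa_nB-\Lx B&\ge\Big(\frac32-1\Big)\frac{Lr_n\rho_nt}{n+J-1}-\frac{\Lx G}{n+J}-\frac{CQq}{n^2}\notag\\
&\ge\frac1n\big((cL-C)\rho_nq+c\one_{q\notin P}\big).\label{super}
\end{align}

\emph{Step 3: comparison.} Fix $N\ge1$. Let $\Gamma$ be the maximum of $d/B$ over the pairs in $\Sigma(N,MQ)$ with $q\geq1$, attained at $(m,n)$. Then $d_j\le\Gamma L\lambda_j\rho_j$ for $1\le j\le N$. It therefore suffices to bound $\Gamma$ by a constant, and we may assume that $\Gamma>0$.

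If $n\le C_*Q$, then $\rho_n\ge1/(C_*+J)$, and $\Gamma$ is bounded because $d\le4$. So let $n>C_*Q$. For large $C_*$, this implies $m\ge2$ and $n\le2m$.

Suppose that $q=MQ$. The triangle inequality gives $d(m,n)\le\Gamma L\rho_mt$. For $C_*>2L\lambda_+M^2$,
\[
L(\rho_m-\rho_n)t\le\frac{L\lambda_+M^2Q^3}{(m+J)(n+J)}<\frac{Q^2}{n+J}\le\frac G{n+J}.
\]
Thus $d(m,n)<\Gamma B(m,n)$, a contradiction.

Hence $q<MQ$, and so $\Lx d\le\Gamma\Lx B$. As $\rho_{m-1}\le C\rho_n$, Proposition~\ref{mainineq} and \eqref{super} yield constants $c_1,C_1$ with
\begin{equation}\label{key}
\Gamma\big((c_1L-C_1)\rho_nq+c_1\one_{q\notin P}-C_1L\rho_n\big)\le C\big(\Omega(q)+q/n\big).
\end{equation}
Fix $L\ge2C_1/c_1$ and $q_*\ge4C_1/c_1$. Then fix $k_*$ and $C_*$ so large that the earlier requirements hold and $C_1L(1/k_*+1/C_*)\le c_1/2$.

If $q\in P$, the factor of $\Gamma$ in \eqref{key} is at least $c_1L\rho_nq/4$, and the right side is at most $C\rho_nq$. If $q\notin P$, the factor is at least $c_1/2$, and the right side is at most $C$. In both cases $\Gamma$ is bounded by a constant.
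\end{proof}

The next theorem shows that this bound cannot be improved for unbalanced parameters.

\begin{theorem}\label{lower}
Assume that the parameters are not balanced. Then the instance of Proposition~\ref{instance} satisfies
\[
\|x_n-J_{\lambda_n}^Ax_n\|\ge\frac ck\qquad\text{whenever }k\ge1\text{ and }1\le n\le kQ(k).
\]
\end{theorem}
\begin{proof}
We show that there are constants $Q_0\ge2$ and $C_0\ge4$ such that, for integers $Q,N$,
\begin{equation}\label{claim}
\hat d(N-1,N)\ge cQ/N\qquad\text{if }Q_0\le Q\le Q(k)\text{ and }N\ge C_0kQ .
\end{equation}
This suffices. Indeed, given $n\le kQ(k)$, put $Q=\lfloor n/(C_0k)\rfloor$. If $Q\ge Q_0$, then \eqref{claim} gives $\hat d(n-1,n)\ge c/k$. Otherwise $n\le Ck$, and $\alpha_{n-1}\ge c/k$. In both cases Proposition~\ref{instance} applies.

\emph{Step 1: the approximate periods.} Let $P=P_k\cap[1,Q-1]$. Put $\nu_p=p/(k\omega(p))$ for $p\in P$, and $\nu_p=0$ otherwise. Since $Q-1<Q(k)$, these numbers are finite and $\sum\nu_p<Q$.

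Let $Y=\nu_qW$. By Lemma~\ref{trig}, $0\le Y\le Cq$. If $q\notin P$, then $Y(m,n)=0$, so $\Lx Y\ge0$. If $q\in P$, then Lemmas~\ref{trig} and \ref{corrector} give
\[
\Lx Y\ge\nu_q\big(\xi(W(m-1,n-1)-W)-\sigma W\big)\ge\nu_q(\Lx W-C\sigma)\ge cq/k-C\nu_q\sigma .
\]
We compensate for the last term with a convex function of $t$. By Lemma~\ref{trig}, there are intervals $I_p=[\bar\lambda p-C,\bar\lambda p+C]$ containing the values of $t$ at every pair with $q=p$ and at its neighbours. Let $h$ be the $C^1$ function with
\[
h(0)=h'(0)=0,\qquad h''=\sum_{p\in P}\nu_p\one_{I_p}\quad\text{a.e.}
\]
Then $0\le h(t)\le CQt$. Taylor's formula and Lemma~\ref{time} give $\Lx h(t)\ge\frac12\nu_q\Lx(t^2)\ge c\nu_q\sigma$. Thus, for a large constant $C'$, the function $Z=Y+C'h(t)$ satisfies
\[
0\le Z\le CQq,\qquad\Lx Z\ge c\,\frac qk\,\one_{q\in P}.
\]

\emph{Step 2: a barrier.} With $U$ from Lemma~\ref{corrector}, put
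\[
H=U+\varepsilon_1t\Big(\frac{\lambda_-Q}2-t\Big)+\varepsilon_2Z .
\]
Fix $\varepsilon_1>0$ so small that $\varepsilon_1\Lx(t^2)$ is at most the term $c\sigma$ in \eqref{Uineq}. For $q=Q$, the middle summand of $H$ is at most $-\varepsilon_1\lambda_-^2Q^2/2$. So we can fix a small $\varepsilon_2>0$ and a large $Q_0$ such that
\[
H=0\ \text{ for }q=0,\qquad H\ge cQ\ \text{ for }q=1,\qquad H\le0\ \text{ for }q=Q .
\]
Also, $|H|\le\frac12C_2Qt$ for $0\le q\le Q$, with a constant $C_2$. If $0<q<Q$ and $q\notin P$, then $\Omega(q)>q/k$. Hence, for all $0<q<Q$ and all $\xi$,
\begin{equation}\label{Hsub}
\Lx H+|b_m-b_n|\ge c\,\Omega(q)+c\,\frac qk\,\one_{q\in P}\ge c\,\frac qk .
\end{equation}

\emph{Step 3: comparison.} On $\Sigma(N,Q)$, define
\[
D=\frac1{JN}\Big(H-C_2Q\,\frac{N-n}N\,t\Big).
\]
Suppose that $D(m,n)>0$. Then $0<q<Q$ and $n>N/2$, so $m>N/4$. At such a pair,
\[
D^\sharp\le\frac{CQq}N,\qquad\kappa_m+\kappa_n\le\frac CN,\qquad|\kappa_m-\kappa_n|\ge\frac{|b_m-b_n|}{JN}-\frac{Cq}{N^2}.
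\]
Moreover, $\Lx((N-n)t)\le Cq$ by Lemma~\ref{time}. Together with \eqref{Hsub}, this gives
\[
\Lx D+|\kappa_m-\kappa_n|-5(\kappa_m+\kappa_n)D^\sharp\ge\frac qN\Big(\frac ck-\frac{CQ}N\Big),
\]
which is positive if $C_0$ is large. By Lemma~\ref{comparison}, $\hat d(N-1,N)\ge D(N-1,N)\ge cQ/N$.
\end{proof}

\begin{corollary}\label{exact}
If the parameters are not balanced, there is a constant $C$ such that, for all $k,n\ge1$,
\[
R_n\le\frac Ck\quad\text{if }n\ge kQ(k),\qquad\qquad R_n\ge\frac1{Ck}\quad\text{if }n\le kQ(k).
\]
In particular,
\begin{equation}\label{exponent}
\limsup_{k\to\infty}\frac{\ln\Phi^*(k)}{\ln k}=1+\limsup_{k\to\infty}\frac{\ln Q(k)}{\ln k}.
\end{equation}
\end{corollary}

\subsection{A characterization of linear rates}

\begin{theorem}\label{linear}
If the parameters are balanced, or if $(a_n)$ and $(\lambda_n)$ are both periodic, then $R_n\asymp1/n$. In all other cases, $nR_n\to\infty$.
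\end{theorem}
\begin{proof}
Proposition~\ref{instance} always gives $R_n\ge c/n$. If $p$ is a common period, then $\omega(p)=\Omega(p)=0$. So $Q(k)\le p$ for all $k$, and Theorem~\ref{upper} gives $R_n\le C/n$.

Assume next that the parameters are balanced. Then $0\le\kappa_{n-1}-\kappa_n\le C/n^2$. Put $s_n=r_nd_n$ and write
\[
v_n=-(r_n-\kappa_n)(y_n-y_{n-1})+\kappa_n(f(x_{n-1})-y_n)+r_ne_{n-1}.
\]
For $n\ge3$, applying \eqref{kato} to $(y_n,v_n)$ and $(y_{n-1},v_{n-1})$ yields
\begin{align*}
s_n&\le(1-\alpha_{n-2})s_{n-1}+\alpha\kappa_n\|x_{n-1}-x_{n-2}\|+C/n^2\\
&\le(1-\alpha_{n-2})s_{n-1}+\alpha\alpha_{n-3}s_{n-2}+C/n^2 .
\end{align*}
Here we used \eqref{close} and $\kappa_nd_{n-2}\le\kappa_{n-2}d_{n-2}=\alpha_{n-3}s_{n-2}$. The sequence $E_n=s_n+\alpha\alpha_{n-2}s_{n-1}$ satisfies $0\le E_n-s_n\le C/n$, so
\[
E_n\le E_{n-1}-\gamma\alpha_{n-2}s_{n-1}+\frac C{n^2}\le\Big(1-\frac2{n+J-2}\Big)E_{n-1}+\frac C{n^2}.
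\]
Multiplying by $(n+J-2)(n+J-3)$ and summing gives $E_n\le C/n$. Hence $R_n\le C/n$ by \eqref{close}.

In the remaining case, the parameters are unbalanced and some frequency is irrational. Then $\Omega(p)>0$ for all $p\ge1$, so $Q(k)\to\infty$. Given $M\ge1$, Corollary~\ref{exact} with $k=\lceil n/M\rceil$ shows that $\liminf nR_n\ge M/C$. As $M$ is arbitrary, $nR_n\to\infty$.
\end{proof}

\begin{remark}
\upshape Two other notions of asymptotic regularity are studied in \cite{FL24}. By \cite[Lemma 2.1]{FL24}, $\|x_n-J^A_{\lambda_m}x_n\|\asymp\|x_n-J^A_{\lambda_n}x_n\|$ uniformly in $m$, so all our bounds hold for this residual too. By \eqref{close}, $\|x_{n+1}-x_n\|$ differs from $\|x_n-J^A_{\lambda_n}x_n\|$ by at most $C/n$. Its worst case is therefore $O(1/n)$ in the linear cases of Theorem~\ref{linear}, and asymptotically equivalent to $R_n$ in all other cases.
\end{remark}

\subsection{Optimal rates for concrete parameter sequences}

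Let $\vartheta$ be irrational, with continued fraction convergents $p_j/q_j$. We use the following standard facts, valid for $j\ge1$ (see \cite{Bug}):
\[
\frac1{2q_{j+1}}<\langle q_j\vartheta\rangle=|q_j\vartheta-p_j|<\frac1{q_{j+1}},\qquad
\langle p\vartheta\rangle\ge\langle q_j\vartheta\rangle\quad\text{for }0<p<q_{j+1}.
\]
The irrationality exponent is $\mu(\vartheta)=1+\limsup_j\ln q_{j+1}/\ln q_j\in[2,\infty]$. The number $\vartheta$ is badly approximable if and only if $q_{j+1}/q_j$ is bounded.

\subsubsection{A first example: oscillating weights}

\begin{proposition}
Let $\lambda_n=\lambda>0$ and $a_n=2+\varepsilon(1+\cos2\pi n\vartheta)$, with $\varepsilon>0$. Then $Q(k)$ is the least denominator of a fraction within $1/k$ of $\vartheta$, and
\[
\limsup_{k\to\infty}\frac{\ln\Phi^*(k)}{\ln k}=2-\frac1{\mu(\vartheta)}.
\]
If $\vartheta$ is badly approximable, then $R_n\asymp n^{-2/3}$.
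\end{proposition}
\begin{proof}
The parameters are unbalanced, $\omega=0$ and $\Omega(p)=\langle p\vartheta\rangle$. So $Q(k)=\min P_k$, which is the first assertion.

If $k\le q_jq_{j+1}$, then $q_j\in P_k$, so $Q(k)\le q_j$. If $k\ge2q_jq_{j+1}$, then $Q(k)>q_{j+1}/2$. Indeed, $|\vartheta-p_j/q_j|>1/k$, and any other fraction with denominator at most $q_{j+1}/2$ is at distance at least $2/(q_jq_{j+1})$ from $p_j/q_j$, hence more than $1/k$ from $\vartheta$. It follows that
\[
\limsup_{k\to\infty}\frac{\ln Q(k)}{\ln k}=\limsup_{j\to\infty}\frac{\ln q_{j+1}}{\ln q_j+\ln q_{j+1}}=1-\frac1{\mu(\vartheta)},
\]
and that $Q(k)\asymp\sqrt k$ for badly approximable $\vartheta$. Apply Corollary~\ref{exact}.
\end{proof}

Every exponent in $[3/2,2]$ therefore occurs. For $a_n=3+\cos n$, the exponent is $2-1/\mu(\pi)$, since $\mu(1/(2\pi))=\mu(\pi)$.

\subsubsection{A second example: oscillating resolvent parameters}

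\begin{proposition}
Let $a_n=2$ and $\lambda_n=1+\varepsilon\cos2\pi n\vartheta$, with $0<\varepsilon<1$.
\begin{enumerate}
\item For every irrational $\vartheta$, $\limsup_nR_n\sqrt{n\ln n}>0$.
\item If $\mu(\vartheta)<\infty$, then $R_n\le C/\sqrt{n\ln n}$ for $n\ge2$.
\item If $\vartheta$ is badly approximable, then $R_n\asymp1/\sqrt{n\ln n}$ for $n\ge2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The parameters are unbalanced and $\omega(p)=\Omega(p)=\langle p\vartheta\rangle$. Let $j\ge2$ and $Q<q_j$. The points $p\vartheta$, $0\le p\le Q$, are more than $1/(2q_j)$ apart modulo $1$. Hence
\[
\sum_{p\le Q}\frac p{\langle p\vartheta\rangle}<2Q\sum_{l\le Q}\frac{2q_j}l\le4q_j(1+\ln q_j)\,Q .
\]
Thus $Q(k)\ge q_j$ for $k\ge k_j:=\lceil4q_j(1+\ln q_j)\rceil$. Corollary~\ref{exact} with $k=k_j$ and $n=k_jq_j$ proves 1. For badly approximable $\vartheta$ we get $Q(k)\ge ck/\ln k$ for $k\ge2$, which gives the lower bound in 3.

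It remains to prove 2. Let $\mu=\mu(\vartheta)$, let $k$ be large and put $Q=\lceil32\mu k/\ln k\rceil\le k$. Choose $j$ with $q_j\le Q/2<q_{j+1}$. The interval $(Q/2,Q]$ contains at least $Q/(4q_j)$ disjoint blocks of $q_j$ consecutive integers.

As $p$ runs through a block, the points $p\vartheta$ run, up to errors less than $1/q_j$, through a translate of $q_j^{-1}\Z/\Z$. So the block can be ordered in such a way that its $l$th element has $\langle p\vartheta\rangle\le2l/q_j$. This element belongs to $P_k$ if $l\le q_jQ/(4k)$. Therefore
\[
\sum_{p\in P_k,\ p\le Q}\frac p{\langle p\vartheta\rangle}\ge\frac Q{4q_j}\cdot\frac Q2\sum_{l\le q_jQ/(4k)}\frac{q_j}{2l}\ge\frac{Q^2}{16}\ln\frac{q_jQ}{4k}.
\]
For large $k$ we have $q_j^\mu\ge q_{j+1}>Q/2$, so the last logarithm is at least $(\ln k)/(2\mu)$. The sum is then at least $kQ$. Hence $Q(k)\le Ck/\ln k$, and Corollary~\ref{exact} gives 2.
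\end{proof}

Since $\mu(\pi)<\infty$ \cite{Mah}, parts 1 and 2 both apply to $\lambda_n=1+\varepsilon\cos n$.

\begin{remark}
\upshape Under (H), we always have $R_n\le C/\sqrt n$, because $Q(k)\le2k$. Two frequencies suffice to attain this bound. Take $a_n=2$ and $\lambda_n=3+\cos2\pi n\vartheta_1+\cos2\pi n\vartheta_2$, where $(\vartheta_1,\vartheta_2)$ is a badly approximable pair, that is, $\omega(p)\ge c/\sqrt p$. The points $p(\vartheta_1,\vartheta_2)$, $0\le p\le Q$, are $c/\sqrt Q$ apart in $\R^2/\Z^2$. So the $l$th smallest of $\omega(1),\dots,\omega(Q)$ is at least $c\sqrt{l/Q}$. Thus $\sum_{p\le Q}p/\omega(p)\le CQ^2$, which gives $Q(k)\ge ck$ and $R_n\asymp n^{-1/2}$.
\end{remark}

\end{document}
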